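\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Estimability from a Sample Is Necessary and Sufficient for Near-Optimal Decision Trees using Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programming makes optimal decision trees scalable by solving subtrees independently. Van der Linden, de Weerdt and Demirovi\'c characterized the formulations of an objective that permit this. However, every objective has such a formulation if its Pareto fronts may be exponentially large, so it remains to determine which objectives have a small one. We answer this question for optimization up to an additive error and for every stable objective, meaning that one of the $n$ predictions changes its value by $O(1/n)$. No algebraic form is assumed. The answer is statistical. If estimating the objective takes $m$ randomly sampled predictions, then at fixed depth and polynomially related accuracies the best dynamic program has tables of size between $2^{\Omega(m)}$ and $2^{O(m^2)}$. Both extremes occur. The lower bound holds for every pruning rule, and the upper bound is an algorithm that turns any estimator into a dynamic program. We obtain approximation schemes for individual fairness, ranking metrics, and tree policies in Markov decision processes with diffuse transitions.
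\end{abstract}

\section{Introduction}
Small decision trees are used where a model has to be inspected by people, and such applications rarely ask for accuracy alone. A tree may also have to treat similar individuals alike, rank patients by risk, or control a system over time. Methods for \emph{optimal} decision trees should therefore be both general and scalable.

Dynamic programming (DP) provides the scalability. With a set $\F$ of binary features there are at least $|\F|^{2^d-1}$ trees of depth $d$, but only $O((2|\F|)^d)$ subproblems. Van der Linden, de Weerdt and Demirovi\'c~\cite{streed} asked how general this approach can be. Their framework STreeD describes subtrees by solution values and keeps a Pareto front of values per subproblem. They give necessary and sufficient conditions for such a formulation to be \emph{separable}, so that the recursion is correct.

Correctness does not settle efficiency. Every objective becomes separable if the solution value lists all predictions, and the recursion then amounts to exhaustive search. Conversely, the failure of one compact formulation does not exclude a better one. For example, \cite{streed} leaves individual fairness to future work and notes that no DP approach is apparent for tree policies in Markov decision processes (MDPs).

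The question of this paper is thus which \emph{objectives} admit a dynamic program with small tables, under any formulation. We allow an additive error, and we require only that no single prediction has a large effect on the objective. The answer mentions neither trees nor orders: small tables exist exactly when the objective can be estimated from the predictions on a small random sample of instances.

Our contributions are 1) a proof that estimability is necessary and sufficient, with optimal exponents in both directions; 2) a proof that any dynamic program for a stable objective can be replaced by one that tracks only additive statistics, with a polynomial loss in size and accuracy; and 3) an algorithm that builds the dynamic program from a black-box estimator, with consequences for four application domains, including the two left open above.

We first review related work and fix notation. We then state the characterization, present the algorithm, and apply both to examples. The appendix contains all proofs.

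\section{Related Work}

\paragraph{Objectives for optimal decision trees}
DP methods were first developed for additive objectives~\cite{dl8,dl85,gosdt,murtree}. Pareto fronts extended them to nonlinear functions of the confusion matrix~\cite{nonlinear} and to group fairness~\cite{dpf}, and STreeD~\cite{streed} unifies these cases. Later work verifies separability for further tasks, such as recourse summaries~\cite{recourse}, or gives sufficient conditions on objectives for other exact algorithms~\cite{he}. Individual fairness~\cite{aghaei} and MDP policies~\cite{vos} have been handled by mixed-integer programming.

\paragraph{Estimation from samples}
Functionals that are the mean of a function of $m$ samples are classical in statistics~\cite{hoeffding}. Blais and Yoshida~\cite{by} show that a property testable from $m$ samples is essentially determined by the label frequencies in $2^{2^{O(m)}}$ parts of the domain. Dwork and Tankala~\cite{dt} give computationally efficient versions of this result. These are the closest predecessors of our sufficiency theorem. Tracking their frequencies would give it qualitatively, with a table bound that is at least doubly exponential in $m$.

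\paragraph{Techniques}
Our algorithm combines trimming of DP tables~\cite{woeginger}, enumeration of the labelings of a sample~\cite{akk}, Maurey's sampling argument~\cite{pisier}, and the energy argument of weak regularity~\cite{fk}. Our lower bound uses fooling sets~\cite{kn} and the Moreau envelope~\cite{moreau}. It counts distinct gradients, a complexity measure from the theory of nonlinear large deviations~\cite{cd,eldan}. It is similar in spirit to the result of Nisan and Segal~\cite{ns} that finding an efficient allocation requires communicating prices.

\paragraph{Summary}
Previous work tells us whether a given formulation is correct and supplies good formulations for particular objectives. To our knowledge, it does not derive statistical structure from the mere existence of a small dynamic program, nor does it determine how table size depends on sample size.

\section{Preliminaries}

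\paragraph{Notation}
The instances are $[n]=\{1,\dots,n\}$, the label set $\K$ has size $\kappa\ge2$, and $\F$ is a nonempty list of binary features. A \emph{subproblem} $s$ is a path of at most $d$ feature tests with their outcomes, and $\D_s\subseteq[n]$ is the set of instances that follow it. Branching on $f$ leads to the subproblems $s\bar f$ and $sf$. A subtree at $s$ has depth at most $d-|s|$.

As in~\cite{streed}, a cost function $g$ prices each action (assigning a label or branching on a feature) at each subproblem. We let $\cost(\tau)\in\mathbb{R}\cup\{\infty\}$ be the sum over the nodes of $\tau$. This covers misclassification costs, feature costs, sparsity penalties and minimum leaf sizes. The predictions of a tree are $y(\tau)\in\K^n$.

Let $\Z=[n]\times\K$. We view functions on $\Z$ as matrices with one row per instance, and set
\[
\ip{a}{b}=\frac1n\sum_{(i,k)\in\Z}a(i,k)\,b(i,k),\qquad \|a\|^2=\ip aa .
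\]
We identify $y\in\K^n$ with the matrix that has a one at each $(i,y_i)$ and zeros elsewhere. Then $\ip ay=\frac1n\sum_i a(i,y_i)$ is an \emph{additive statistic} of the predictions, and $\|y-y'\|\le\sqrt2$. For a subtree at $s$, the rows of $y(\tau)$ outside $\D_s$ are zero.

\paragraph{Dynamic programming}
DP computes a table $T(s)$ of subtrees for each subproblem:
\begin{equation}\label{eq:dp}
T(s)=\operatorname{prune}\Bigl(\{\text{the $\kappa$ leaves}\}\ \cup\ \bigcup_{f\in\F}\operatorname{merge}\bigl(T(s\bar f),T(sf),f\bigr)\Bigr).
\end{equation}
Here $\operatorname{merge}$ joins every pair of subtrees under a root that tests $f$, and the union is omitted when $|s|=d$. In STreeD, $\operatorname{prune}$ keeps one subtree per feasible nondominated solution value. Keeping the cheapest subtree per prediction vector is always exact, but the tables can then have size $\kappa^n$.

\section{Framework for estimable objectives}
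We first define the table size of an objective and then characterize it. After that we present the dynamic program, give examples, and compare with previous theory.

\subsection{Problem definition}
An \emph{objective} is a function $\Phi:\K^n\to[0,1]$. True labels, sensitive attributes, similarities and transition probabilities are all part of $\Phi$. Given $\F$ and $g$, the task is to minimize $\cost(\tau)+\Phi(y(\tau))$ over trees of depth at most $d$.

\begin{definition}[Stable]
For $L\ge1$, an objective is \emph{$L$-stable} if changing one prediction changes its value by at most $L/n$.
\end{definition}

The error rate is $1$-stable. F1-score and the demographic parity gap are $O(1)$-stable when the positive class, or each group, holds a constant share of the data.

\begin{definition}[Table size]\label{def:table}
A \emph{dynamic program} for $\Phi$ and $d$ is any rule for selecting a subset in Eq.~\eqref{eq:dp} such that, for fixed $g$, the table $T(s)$ does not depend on the feature values of instances outside $\D_s$. It is \emph{$\varepsilon$-accurate} if, for all $\F$ and $g$, the root table contains a tree within $\varepsilon$ of the optimum. The \emph{table size} $W_d(\varepsilon)$ is the least $W$ for which some $\varepsilon$-accurate dynamic program always has $|T(s)|\le W$.
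\end{definition}

The rule may be tailored to $\Phi$ and may use unlimited computation. It can use any solution values, combining operator and partial order. It can also discard a subtree that no single other subtree dominates, as pruning to a convex hull does.

\subsection{Estimability}
Consider an auditor who knows $\Phi$ but sees a model's predictions only on random instances.

\begin{definition}[Sample size]
An \emph{$m$-sample estimator with bias $\varepsilon$} is a function $h:\Z^m\to[0,1]$ such that
\[
\bigl|\E\,h\bigl((i_1,y_{i_1}),\dots,(i_m,y_{i_m})\bigr)-\Phi(y)\bigr|\le\varepsilon\qquad\text{for all }y\in\K^n,
\]
where $i_1,\dots,i_m$ are independent and uniform in $[n]$. The \emph{sample size} $m(\varepsilon)$ is the least $m\ge1$ for which one exists.
\end{definition}

Averaging $O(\varepsilon^{-2})$ runs of $h$ gives an estimate within $2\varepsilon$ with high probability, so this is the usual sample complexity up to factors depending on $\varepsilon$. The link between sampling and DP passes through a third quantity.

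\begin{definition}[Statistic number]
A finite nonempty set $\A$ of functions on $\Z$ \emph{$\varepsilon$-captures} $\Phi$ if
\[
|\Phi(y)-\Phi(y')|\le\varepsilon+\max_{a\in\A}|\ip a{y-y'}|\qquad\text{for all }y,y'\in\K^n .
\]
For $L$-stable $\Phi$, the \emph{statistic number} $N(\varepsilon)$ is the least size of such a set with entries in $[-L,L]$.
\end{definition}

The set $\{Ly:y\in\K^n\}$ shows that $N(\varepsilon)\le\kappa^n$. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\Phi$ be any $L$-stable objective, let $0<\varepsilon\le1$ and $d\ge1+\lceil\log_2\kappa\rceil$, and put $\eta=\varepsilon^3/(2^{14}\kappa L^3)$. For a number $C=\operatorname{poly}(\kappa,L,1/\varepsilon)$ that is independent of $\Phi$, $n$ and $d$:
\begin{enumerate}
\item \emph{(Necessity)} $\ m(3\varepsilon)\le C\ln\bigl(2W_d(\eta)\bigr)$.
\item \emph{(Sufficiency)} $\ \ln W_d(6\varepsilon)\le C\,d^2\,m(\varepsilon)^2$.
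\item \emph{(Additive statistics suffice)} $\ \ln N(\varepsilon)\le C\ln\bigl(2W_d(\eta)\bigr)$ and $\ln W_d(2\varepsilon)\le C\,d^2\ln\bigl(2N(\varepsilon)\bigr)$.
\end{enumerate}
The exponents of $m$ in parts 1 and 2 are both optimal.
\end{theorem}

\begin{corollary}
Fix $L$, $\kappa$ and $d\ge1+\lceil\log_2\kappa\rceil$, and consider $L$-stable objectives on $n\to\infty$ instances. Read each condition as holding for every fixed $\varepsilon>0$.
\begin{enumerate}
\item The table size is bounded if and only if the sample size is bounded.
\item The table size is $2^{\operatorname{polylog}n}$ if and only if the sample size is $\operatorname{polylog}n$.
\item The table size is polynomial in $n$ if and only if the statistic number is.
\end{enumerate}
\end{corollary}

The conditions on the right do not involve $d$. For binary labels, depth two therefore already decides these questions for every fixed depth.

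Necessity is proved by finding the following obstruction.

\begin{definition}[Fooling family]
A \emph{fooling family} of size $R$ and gap $\eta$ consists of a set $S\subseteq[n]$, labelings $u_1,\dots,u_R$ of $S$, labelings $v_1,\dots,v_R$ of $[n]\setminus S$, and a number $\theta$, such that $\Phi(u_j,v_j)\le\theta$ for all $j$ and $\Phi(u_l,v_j)>\theta+\eta$ for all $l\ne j$.
\end{definition}

Each $u_j$ is the only good response to $v_j$, so none of them can be pruned. Passing bounds or multipliers between sibling subproblems does not remove the difficulty.

\begin{proposition}\label{prop:fool}
If $\Phi$ has a fooling family of size $R$ and gap $\eta\in(0,1)$, then $W_d(\eta)\ge R$ for all $d\ge1+\lceil\log_2\kappa\rceil$. Moreover, two parties that hold the feature values on $S$ and on its complement must exchange $\Omega(R)$ bits in the worst case to determine the optimum within $\eta/2$ with probability $2/3$.
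\end{proposition}

The central step is that this is the only obstruction: a stable objective is captured by few statistics, or it contains a large fooling family.

\begin{proposition}\label{prop:structure}
Let $\Phi$, $\varepsilon$ and $\eta$ be as in Theorem~\ref{th:main}. Then $\Phi$ has a fooling family with gap $\eta$ of every positive integer size
$R\le\min\bigl\{\lceil\eta^2N(\varepsilon)\rceil,\ \tfrac12e^{\eta^2n}\bigr\}$.
\end{proposition}

The idea is to extend $\Phi$ to randomized predictions and to look at points where a paraboloid supports the extension from below. The gradients at these points capture $\Phi$, so many of them are far apart when $N(\varepsilon)$ is large. Among steps of equal length, the best one at such a point is the step against its own gradient. We let $u_j$ encode the $j$th step on a small random set $S$, and $v_j$ the $j$th point on the other instances.

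\subsection{Dynamic programming formulation}
Let $\A$ be a set of $M$ statistics of norm at most $B$, and put $t=\varepsilon/((d+1)B)$. Write $a_s$ for $a$ with its rows outside $\D_s$ set to zero. Two subtrees $\tau,\tau'$ at $s$ are \emph{similar} if
\begin{equation}\label{eq:similar}
|\ip a{y(\tau)-y(\tau')}|\le t\,\|a_s\|\sqrt{|\D_s|/n}\qquad\text{for all }a\in\A .
\end{equation}
We use Eq.~\eqref{eq:dp} with the following rule, called \emph{thinning}. Scan the candidates in order of nondecreasing cost, breaking ties in a fixed way, and keep each one that is not similar to a candidate already kept. The cost and the statistics combine by element-wise addition, so only the pruning step differs from STreeD.

\begin{proposition}\label{prop:thin}
With thinning, every table has size at most $\min\{(2M+1)^{4/t^2},\lceil2/t\rceil^M\}$. For every tree $\tau$ of depth at most $d$, the root table contains a tree $\tau'$ with $\cost(\tau')\le\cost(\tau)$ and $|\ip a{y(\tau)-y(\tau')}|\le\varepsilon$ for all $a\in\A$.
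\end{proposition}

The statistics need not be designed by hand. They can be extracted from any estimator, by adding noise to its input and recording how its output responds to each sample.

\begin{theorem}\label{th:alg}
Let $\Phi$ be $L$-stable, let $d\ge1$, and let $h$ be an $m$-sample estimator with bias $\varepsilon\in(0,1]$, given as a black box. Put
\[
W=\exp\Bigl(O\bigl(\kappa L\,\varepsilon^{-3}d^2\,m\,(m\ln\kappa+\ln(L/\varepsilon))\bigr)\Bigr).
\]
A randomized algorithm constructs a dynamic program such that, with probability at least $3/4$, the following holds for all $\F$ and $g$. Its tables have size at most $W$, and for every tree $\tau$ of depth at most $d$ its root table contains a tree $\tau'$ with
\[
\cost(\tau')\le\cost(\tau)\qquad\text{and}\qquad|\Phi(y(\tau'))-\Phi(y(\tau))|\le6\varepsilon .
\]
Constructing and running it takes $(2|\F|)^d\,n\,W^{O(1)}$ arithmetic operations and evaluations of $g$ and $h$, up to logarithmic factors. For fixed $m$, $L$, $\kappa$ and $\varepsilon$, the bound $W$ can be replaced by a polynomial in $d$.
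\end{theorem}

Since nothing is lost in the cost, $\Phi$ can also serve as a constraint. For every threshold $\beta$, the root table contains a tree with $\Phi\le\beta+6\varepsilon$ that is as cheap as the best tree with $\Phi\le\beta$, if there is one. Several objectives are handled together by taking the union of their statistics.

\subsection{Examples of estimable objectives}

\paragraph{Ranking and clustering metrics}
If $\Phi$ is the average over all $r$-tuples of instances of a $[0,1]$-valued function of the tuple and its predictions, then that function is an unbiased $r$-sample estimator and $\Phi$ is $r$-stable. Theorem~\ref{th:alg} then runs in time $(2|\F|)^d\,n\operatorname{poly}(d)$, up to logarithmic factors, for fixed $r$, $\kappa$ and $\varepsilon$. The case $r=2$ includes the Rand index. It also includes the AUC and the concordance index of trees with $\kappa$ risk scores, when a constant fraction of pairs is comparable.

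\paragraph{Individual fairness}
Let $w$ be a symmetric nonnegative similarity matrix with row sums at most one and entries at most $1/\Delta$, where $\Delta\le n$. For example, each individual may be compared with $\Delta$ neighbors. Unfairness is measured by $\Phi(y)=\frac1n\sum_{i,j}w_{ij}\mathbf 1[y_i\ne y_j]$.

\begin{proposition}\label{prop:fair}
This objective is $2$-stable and has $m(\varepsilon)=O(\varepsilon^{-2}+\varepsilon^{-1}\sqrt{n/\Delta})$. If the instances form groups of even size $\Delta$, with $w_{ij}=1/\Delta$ within groups, it has a fooling family with gap $1/8$ and size at least $e^{n/(8\Delta)}$.
\end{proposition}

At fixed depth and small fixed error, the worst-case table size for individual fairness is therefore $2^{\Theta(n/\Delta)}$. It is polynomial exactly when $\Delta=\Omega(n/\log n)$. This example attains the quadratic bound of Theorem~\ref{th:main}.

\paragraph{Subgroup fairness}
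One can also bound the largest disparity over a rich family of groups~\cite{kearns}. As a model case, let the instances be the points of $\{0,1\}^r$ with $r\ge2$ even, let $\K=\{-1,1\}$, and let $\Phi(y)=\max_\chi|\frac1n\sum_i\chi(i)y_i|$, where $\chi$ ranges over the $2^r$ parity functions with values $\pm1$.

\begin{proposition}\label{prop:subgroup}
This objective is $2$-stable, with $N(0)\le2^r$ and $m(1/8)\ge r-2$.
\end{proposition}

By part 3 of Theorem~\ref{th:main} its table size is $2^{O(r)}$, so this example attains the linear bound.

\paragraph{Policies for Markov decision processes}
Let the instances be the states of an MDP and the labels its actions. Losses lie in $[0,1]$, the discount factor is $\lambda\in(0,1)$, and $\Phi(y)$ is $1-\lambda$ times the expected discounted loss of the policy $y$.

\begin{proposition}\label{prop:mdp}
If all initial and transition probabilities are at most $\Lambda/n$, then $\Phi$ is $L$-stable for $L=\Lambda/(1-\lambda)$, and $m(\varepsilon)\le\lceil L\ln(1/\varepsilon)\rceil$ for $\varepsilon<1$. In contrast, there are MDPs with two actions and deterministic transitions for which $W_d(\lambda/8)\ge2^{\Omega(n)}$ for all $d\ge2$.
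\end{proposition}

This answers the question about MDPs in~\cite{streed}. No small dynamic program exists in general, but for fixed $\Lambda$ and $\lambda$ there is one whose tables grow with neither the number of states nor the number of features.

\subsection{Comparison to previous theory}

\paragraph{Order preservation}
The monotonicity condition of Karp and Held~\cite{kh} and the order preservation condition of~\cite{streed} certify a given formulation. Order preservation was introduced as a weaker requirement than additivity, yet the applications in~\cite{streed} all combine values by element-wise addition. Theorem~\ref{th:main} offers an explanation. Suppose that any formulation solves a stable objective with fronts of size $W$. The proof shows that $W/\eta^2$ additive statistics then $\varepsilon$-capture it, once $n\ge\eta^{-2}\ln(4W)$. Thinning them gives tables of size polynomial in $W$ at fixed depth and error.

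\paragraph{Scope}
Necessity fails without stability. The parity of binary predictions has exact tables of size two, although fewer than $n$ samples cannot estimate it with bias below $1/2$. Sufficiency does not need stability. The mean of an $m$-sample estimator is itself an $m$-stable objective, so Theorem~\ref{th:alg} applies to it, with $m^3$ in place of $m^2$. Our lower bounds are unconditional. They concern methods that decompose the data, in the worst case over features and costs, and are not running-time bounds for arbitrary algorithms.

\section{Conclusion}
For stable objectives, a small dynamic program for near-optimal decision trees exists exactly when the objective can be estimated from a small sample. The logarithm of the table size lies between the sample size and its square, and additive statistics achieve the optimal size up to a polynomial at fixed depth and related accuracy. To bring a new objective within reach of DP, it thus suffices to supply an estimator.

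We have not evaluated the algorithm experimentally, and its worst-case constants are too large for direct use. Open problems are the best dependence on $\varepsilon$ and $d$, and whether thinning with a few sampled statistics performs well in existing solvers.

{\small
\begin{thebibliography}{99}
\bibitem{aghaei} S. Aghaei, M. J. Azizi, P. Vayanos. Learning optimal and fair decision trees for non-discriminative decision-making. \emph{AAAI}, 2019.
\bibitem{dl85} G. Aglin, S. Nijssen, P. Schaus. Learning optimal decision trees using caching branch-and-bound search. \emph{AAAI}, 2020.
\bibitem{akk} S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem{by} E. Blais, Y. Yoshida. A characterization of constant-sample testable properties. \emph{Random Struct. Algorithms}, 2019.
\bibitem{cd} S. Chatterjee, A. Dembo. Nonlinear large deviations. \emph{Adv. Math.}, 2016.
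\bibitem{recourse} I. Chatzis, J. Liartis, A. Voulodimos, G. Stamou. Optimal recourse summaries via bi-objective decision tree learning. arXiv:2605.07598.
\bibitem{murtree} E. Demirovi\'c et al. MurTree: Optimal decision trees via dynamic programming and search. \emph{JMLR}, 2022.
\bibitem{nonlinear} E. Demirovi\'c, P. J. Stuckey. Optimal decision trees for nonlinear metrics. \emph{AAAI}, 2021.
\bibitem{dt} C. Dwork, P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653.
\bibitem{eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 2018.
\bibitem{fk} A. Frieze, R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{he} X. He. Optimal hypersurface decision trees. arXiv:2509.12057.
\bibitem{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 1948.
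\bibitem{ks} B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.}, 1992.
\bibitem{kh} R. M. Karp, M. Held. Finite-state processes and dynamic programming. \emph{SIAM J. Appl. Math.}, 1967.
\bibitem{kearns} M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. \emph{ICML}, 2018.
\bibitem{kn} E. Kushilevitz, N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{gosdt} J. Lin, C. Zhong, D. Hu, C. Rudin, M. Seltzer. Generalized and scalable optimal sparse decision trees. \emph{ICML}, 2020.
\bibitem{dpf} J. G. M. van der Linden, M. M. de Weerdt, E. Demirovi\'c. Fair and optimal decision trees: A dynamic programming approach. \emph{NeurIPS}, 2022.
\bibitem{streed} J. G. M. van der Linden, M. M. de Weerdt, E. Demirovi\'c. Necessary and sufficient conditions for optimal decision trees using dynamic programming. \emph{NeurIPS}, 2023. arXiv:2305.19706.
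\bibitem{mcd} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 1965.
\bibitem{dl8} S. Nijssen, E. Fromont. Optimal constraint-based decision tree induction from itemset lattices. \emph{Data Min. Knowl. Discov.}, 2010.
\bibitem{ns} N. Nisan, I. Segal. The communication requirements of efficient allocations and supporting prices. \emph{J. Econ. Theory}, 2006.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
\bibitem{vos} D. Vos, S. Verwer. Optimal decision tree policies for Markov decision processes. \emph{IJCAI}, 2023.
\bibitem{woeginger} G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? \emph{INFORMS J. Comput.}, 2000.
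\end{thebibliography}
}

\appendix
\section{Proofs}
We first prove the two propositions on fooling families, then the guarantees of the algorithm, then Theorem~\ref{th:main}, and finally the claims about the examples.

We use two published results. \emph{McDiarmid's inequality}~\cite{mcd} states that if $X$ is a function of $r$ independent variables, each of which can change it by at most $c$, then $\Pr(|X-\E X|\ge x)\le2\exp(-2x^2/(rc^2))$. The \emph{disjointness bound}~\cite{ks} states that two parties who each hold a subset of $[R]$ need $\Omega(R)$ bits of communication to decide with probability $2/3$ whether the subsets intersect.

Let $P$ be the set of nonnegative matrices on $\Z$ whose rows sum to one, and let $\omega\in P$ have all entries $1/\kappa$. For $p\in P$, the notation $y\sim p$ means that the labels $y_i$ are drawn independently from the rows of $p$. Put $\bar\Phi(p)=\E_{y\sim p}\Phi(y)$. If $\Phi$ is $L$-stable, coupling each row optimally gives
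\begin{equation}\label{eq:lip}
|\bar\Phi(p)-\bar\Phi(p')|\le\frac{L}{2n}\sum_{(i,k)\in\Z}|p(i,k)-p'(i,k)| .
\end{equation}
In particular, $|\bar\Phi((1-\delta)y+\delta\omega)-\Phi(y)|\le L\delta$ for $\delta\in[0,1]$.

\subsection{Proof of Prop.~\ref{prop:fool} about Fooling Families}
\begin{proof}
Encode the labels by $\ell=\lceil\log_2\kappa\rceil$ bits. For sequences $x,x'\in[R]^R$ we define $1+R\ell$ features. The feature $f_0$ indicates $S$. For $j\in[R]$ and $b\in[\ell]$, the feature $f_{j,b}$ gives bit $b$ of the label that $(u_{x_j},v_{x'_j})$ assigns to an instance. The feature values on $S$ thus depend only on $x$, and the others only on $x'$.

Let $\sigma_j$ be the complete subtree that tests $f_{j,1},\dots,f_{j,\ell}$ in order and outputs the encoded label, with a fixed label for unused codes. Give cost zero to branching on $f_0$ at the root, and to every action of every $\sigma_j$ when placed at either child of that root. Give all other actions cost two. These costs do not depend on $x$ or $x'$.

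The trees of cost zero are exactly those that branch on $f_0$ and continue with some $\sigma_j$ on $S$ and some $\sigma_l$ on its complement. Such a tree has value $\Phi(u_{x_j},v_{x'_l})\le1$. Every other tree has value at least two.

\emph{Table size:} Take $x=(1,\dots,R)$ and $x'=(j,\dots,j)$. Every tree within $\eta$ of the optimum branches on $f_0$ and uses $\sigma_j$ on $S$. The table of that child must therefore contain $\sigma_j$. By Def.~\ref{def:table} this table does not depend on $j$, so it has at least $R$ entries.

\emph{Communication:} Let $R\ge2$, so that $\theta+\eta<1$. Let $x$ and $x'$ list two nonempty subsets of $[R]$, with repetition. The optimum is at most $\theta$ if the subsets intersect and exceeds $\theta+\eta$ otherwise. The claim follows from the disjointness bound.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:structure} about the Structure of Stable Objectives}
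\begin{proof}
Replacing $\Phi$ by $\Phi/L$ and $\varepsilon$ by $\varepsilon/L$ preserves $N(\varepsilon)$ and $\eta$, and scaling back only widens the gap. So assume $L=1$. Put
\[
\alpha=\frac\varepsilon4,\qquad\rho=\frac{\alpha}{2\kappa},\qquad\beta=\frac{\rho\kappa}4,\qquad\text{so that}\qquad\frac{\rho\alpha^2}{32}=4\eta .
\]

\emph{Step 1: supported points.} Let $P_0$ be the convex set of all $x\in P$ whose entries are at least $2\rho$. For $x\in P_0$ define the Moreau envelope
\[
\Psi(x)=\min_{p\in P}\Bigl(\bar\Phi(p)+\frac{\|x-p\|^2}{2\rho}\Bigr).
\]
Choose a minimizer $p_x$ and set $a_x=(x-p_x)/\rho$. Comparing $p_x$ with any $p\in P$ and expanding the square gives
\begin{equation}\label{eq:support}
\bar\Phi(p)\ge\bar\Phi(p_x)+\ip{a_x}{p-p_x}-\frac{\|p-p_x\|^2}{2\rho}.
\end{equation}

We claim that $a_x$ has entries in $[-1,1]$ and that $p_x$ has entries at least $\rho$. Fix all rows of $p_x$ except row $i$. As a function of that row, $\bar\Phi$ equals a constant plus $\frac1n\sum_kG_k\,p(i,k)$, where we may normalize $\sum_kG_k=0$. Stability gives $|G_k-G_{k'}|\le1$, and hence $|G_k|\le1$. Among all real rows that sum to one, the unique minimizer of
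\[
\sum_k\Bigl(G_k\,p(i,k)+\frac{(x(i,k)-p(i,k))^2}{2\rho}\Bigr)
\]
is $p(i,k)=x(i,k)-\rho G_k$. Its entries are at least $\rho$, so it is feasible and must be row $i$ of $p_x$. This proves the claim. The rows of $a_x$ also sum to zero.

\emph{Step 2: the gradients capture $\Phi$.} By Eq.~\eqref{eq:lip},
\begin{equation}\label{eq:env}
0\le\bar\Phi(x)-\Psi(x)\le\bar\Phi(x)-\bar\Phi(p_x)\le\rho\kappa/2=\alpha/4 .
\end{equation}
For $x,x'\in P_0$, using $p_x$ as a candidate in $\Psi(x')$ gives
\[
\Psi(x')\le\Psi(x)+\ip{a_x}{x'-x}+\frac{\|x'-x\|^2}{2\rho}.
\]
Apply this to the pieces of an ever finer uniform subdivision of the segment from $x$ to $x'$. The sum of the quadratic terms tends to zero, so
\begin{equation}\label{eq:mv}
\Psi(x')-\Psi(x)\le\sup_{z\in P_0}\ip{a_z}{x'-x}.
\end{equation}

Let $\A$ be a maximal subset of $\{a_z:z\in P_0\}$ with pairwise distances greater than $\alpha$. It is finite, and every $a_z$ is within $\alpha$ of it. Given $y,y'\in\K^n$, the points $x=(1-\alpha)y+\alpha\omega$ and $x'=(1-\alpha)y'+\alpha\omega$ lie in $P_0$. Eqs.~\eqref{eq:lip}, \eqref{eq:env} and~\eqref{eq:mv} yield
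\[
\Phi(y')-\Phi(y)\le2\alpha+\frac\alpha4+\sup_z|\ip{a_z}{y'-y}|\le\Bigl(\frac94+\sqrt2\Bigr)\alpha+\max_{a\in\A}|\ip a{y'-y}| .
\]
The same holds with $y$ and $y'$ exchanged, and $9/4+\sqrt2<4$. Hence $\A$ $\varepsilon$-captures $\Phi$, and $|\A|\ge N(\varepsilon)$.

\emph{Step 3: a fractional fooling family.} For each $a\in\A$ fix an $x$ with $a=a_x$. Classify $a$ by rounding $\|a\|^2\in[0,\kappa]$ to intervals of length $\alpha^2/2$, and $\bar\Phi(p_x)\in[0,1]$ to intervals of length $\eta$. There are at most $\lceil32\kappa/\varepsilon^2\rceil\lceil1/\eta\rceil\le\eta^{-2}$ classes. Some class therefore contains distinct $a_1,\dots,a_R$. Let $p_1,\dots,p_R$ be the corresponding points $p_x$, and let $[b,b+\eta]$ contain all values $\bar\Phi(p_j)$. For $l\ne j$,
\begin{equation}\label{eq:angle}
\ip{a_j}{a_j-a_l}=\tfrac12\bigl(\|a_j-a_l\|^2+\|a_j\|^2-\|a_l\|^2\bigr)\ge\tfrac14\|a_j-a_l\|^2 .
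\end{equation}
Define
\[
q_j=\omega-\frac{a_j}\kappa,\qquad q'_j=\frac{p_j-\beta q_j}{1-\beta}.
\]
By Step 1, $q_j$ lies in $P$ and has entries at most $2/\kappa$. The entries of $\beta q_j$ are thus at most $\rho/2$, so $q'_j\in P$ as well. Put
\[
p_{lj}=\beta q_l+(1-\beta)q'_j=p_j+\frac\rho4(a_j-a_l).
\]
Then $\bar\Phi(p_{jj})\le b+\eta$. For $l\ne j$, Eqs.~\eqref{eq:support} and~\eqref{eq:angle} give
\[
\bar\Phi(p_{lj})\ge\bar\Phi(p_j)+\Bigl(\frac\rho{16}-\frac\rho{32}\Bigr)\|a_j-a_l\|^2\ge b+4\eta .
\]

\emph{Step 4: rounding.} Put each instance into $S$ independently with probability $\beta$. Independently draw labelings from every $q_j$ and every $q'_j$. Let $u_j$ be the first restricted to $S$, and $v_j$ the second restricted to its complement. For each pair $(l,j)$ we then have $(u_l,v_j)\sim p_{lj}$. By McDiarmid's inequality,
\[
\Pr\bigl(|\Phi(u_l,v_j)-\bar\Phi(p_{lj})|\ge\eta\bigr)\le2e^{-2\eta^2n}.
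\]
Since $2R^2e^{-2\eta^2n}\le1/2$, there is an outcome in which all $R^2$ deviations are below $\eta$. It is a fooling family with $\theta=b+2\eta$ and gap $\eta$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:thin} about Thinning}
\begin{proof}
Write $\mu_s=|\D_s|/n$. Thinning reads no feature values outside $\D_s$, so it satisfies Def.~\ref{def:table}.

\emph{Accuracy:} We show by induction on the remaining depth $e=d-|s|$ that every subtree $\tau$ at $s$ has a representative $\tau'\in T(s)$ with $\cost(\tau')\le\cost(\tau)$ and
\[
|\ip a{y(\tau)-y(\tau')}|\le(e+1)\,t\,\|a_s\|\sqrt{\mu_s}\qquad\text{for all }a\in\A .
\]
Every candidate is similar to a kept candidate of no greater cost. This proves the statement when $\tau$ is a leaf, and in particular for $e=0$. If $\tau$ branches on $f$, replace its two children by their representatives. The result is a candidate of no greater cost. By the Cauchy--Schwarz inequality, statistic $a$ changes by at most
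\[
e\,t\bigl(\|a_{s\bar f}\|\sqrt{\mu_{s\bar f}}+\|a_{sf}\|\sqrt{\mu_{sf}}\bigr)\le e\,t\,\|a_s\|\sqrt{\mu_s}.
\]
Passing to a similar kept candidate completes the step. At the root the bound is at most $(d+1)tB=\varepsilon$.

\emph{Size:} If $\D_s$ is empty, one subtree is kept. Otherwise, map each kept subtree to the unit vector $u=y(\tau)/\sqrt{\mu_s}$. Let $\mathcal B$ consist of the at most $2M$ unit vectors $\pm a_s/\|a_s\|$ with $a_s\ne0$. By Eq.~\eqref{eq:similar}, the vectors of any two kept subtrees satisfy $\ip b{u-u'}>t$ for some $b\in\mathcal B$. Cutting the range $[-1,1]$ of each normalized statistic into intervals of length at most $t$ gives the bound $\lceil2/t\rceil^M$.

For the other bound, encode $u$ as follows. Start with $w=0$. While some $b\in\mathcal B$ has $\ip b{u-w}>t/2$, record $b$ and add $tb/2$ to $w$. Each step lowers $\|u-w\|^2$ by more than $t^2/4$, so there are at most $4/t^2$ steps. Two vectors with the same record end with the same $w$, and so they differ by at most $t$ on every $b$. Kept subtrees therefore have distinct records, of which there are at most $(2M+1)^{4/t^2}$.
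\end{proof}

\subsection{Proof of Theorem~\ref{th:alg} about the Algorithm}
\begin{proof}
If $n<m^2/\varepsilon$, keep the cheapest subtree for each prediction vector. This is exact, with tables of size at most $\kappa^{m^2/\varepsilon}$, and meets all claims. Assume from now on that $n\ge m^2/\varepsilon$. We construct a small set of statistics that $5\varepsilon$-captures $\Phi$.

\emph{Step 1: smoothing the estimator.} For $p\in P$, let $\nu_p$ be the distribution on $\Z$ with probabilities $p(i,k)/n$. Compare $m$ independent draws from $\nu_p$ with $m$ samples of a single $y\sim p$. The instance indices have the same law in both cases, and given distinct indices, so do the labels. An index is repeated with probability at most $m^2/(2n)\le\varepsilon/2$. Hence
\begin{equation}\label{eq:frac}
|\E_{z\sim\nu_p^m}h(z)-\bar\Phi(p)|\le3\varepsilon/2 .
\end{equation}
Let $\delta=\varepsilon/(2L)$. For $z\in\Z^m$, obtain $Z$ by replacing each entry of $z$, independently with probability $\delta$, by a uniform element of $\Z$. Put $\tilde h(z)=\E\,h(Z)$ and $H(p)=\E_{z\sim\nu_p^m}\tilde h(z)$. This noise turns $\nu_y$ into $\nu_{(1-\delta)y+\delta\omega}$, so Eqs.~\eqref{eq:lip} and~\eqref{eq:frac} give $|H(y)-\Phi(y)|\le2\varepsilon$ for all $y\in\K^n$.

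\emph{Step 2: the statistics.} Let $z^{j\leftarrow w}$ be $z$ with entry $j$ replaced by $w\in\Z$. With $w'$ uniform in $\Z$, define
\[
a_z(w)=\sum_{j=1}^m\Bigl(\tilde h(z^{j\leftarrow w})-\E_{w'}\tilde h(z^{j\leftarrow w'})\Bigr),\qquad\bar a_p=\E_{z\sim\nu_p^m}\,a_z .
\]
By the product rule, the derivative of $H$ at $p$ in the direction $y-y'$ is $\ip{\bar a_p}{y-y'}$. The subtracted constants do not contribute, because the entries of $y-y'$ sum to zero. By the mean value theorem,
\begin{equation}\label{eq:grad}
|\Phi(y)-\Phi(y')|\le4\varepsilon+\sup_{p\in P}|\ip{\bar a_p}{y-y'}| .
\end{equation}

\emph{Step 3: their norm.} Fix $z$ and let $w$ be uniform in $\Z$. Then $\E_wa_z(w)=0$. Write $\sigma^2=\E_wa_z(w)^2$, and let $I_j$ indicate that entry $j$ was replaced when forming $Z$ from $z$. The function $\tilde h(z^{j\leftarrow w})$ equals $(1-\delta)\E\,h(Z^{j\leftarrow w})$ plus a term that does not depend on $w$. Therefore
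\[
\sigma^2=\sum_{j=1}^m\E_w\bigl[\tilde h(z^{j\leftarrow w})\,a_z(w)\bigr]=\frac{1-\delta}\delta\,\E\Bigl[h(Z)\sum_{j=1}^mI_j\,a_z(Z_j)\Bigr].
\]
The variables $I_ja_z(Z_j)$ are independent, with mean zero and variance $\delta\sigma^2$. Since $0\le h\le1$, the Cauchy--Schwarz inequality gives $\sigma^2\le\delta^{-1}\sqrt{m\delta}\,\sigma$. Thus
\[
\|a_z\|^2=\kappa\sigma^2\le B_0^2,\qquad\text{where }B_0^2=\kappa m/\delta=2\kappa Lm/\varepsilon .
\]

\emph{Step 4: few of them suffice.} Let $\xi=\varepsilon/9$ and $\ell=\lceil2B_0^2/\xi^2\rceil$. Fix $p$ and draw $z_1,\dots,z_\ell$ independently from $\nu_p^m$. The average of the $a_{z_j}$ has expected squared distance at most $B_0^2/\ell\le\xi^2/2$ from $\bar a_p$. By Markov's inequality,
\begin{equation}\label{eq:maurey}
\Pr\Bigl(\Bigl\|\frac1\ell\sum_{j=1}^\ell a_{z_j}-\bar a_p\Bigr\|\le\xi\Bigr)\ge\frac12 .
\end{equation}
The distribution $\nu_p$ is at most $\kappa$ times the uniform one. So if the $z_j$ are uniform in $\Z^m$ instead, the event in Eq.~\eqref{eq:maurey} still has probability at least $\kappa^{-m\ell}/2$. Let $\mathcal N$ be a maximal subset of $\{\bar a_p:p\in P\}$ with pairwise distances greater than $2\xi$. The events for its members are disjoint, so $|\mathcal N|\le2\kappa^{m\ell}$. This set is used only in the analysis.

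The algorithm draws $J=\lceil m\ell\log_2\kappa\rceil+4$ independent batches, each of $\ell$ uniform index tuples from $[n]^m$. It lets $\A_0$ contain $a_z$ for all $\kappa^m$ labelings $z$ of each tuple. Thus
\[
|\A_0|\le M:=J\ell\kappa^m,\qquad\ln(2M+1)=O\bigl(m\ln\kappa+\ln(L/\varepsilon)\bigr).
\]
Labeling a batch at random according to $p$ produces $\ell$ independent draws from $\nu_p^m$ whose statistics all lie in $\A_0$. By Eq.~\eqref{eq:maurey}, a given $\bar a_p$ is therefore farther than $\xi$ from the convex hull of $\A_0$ with probability at most $2^{-J}$. Take a union bound over $\mathcal N$. With probability at least $7/8$, every $\bar a_p$ is within $3\xi$ of that hull. Since $3\sqrt2\,\xi\le\varepsilon/2$, Eq.~\eqref{eq:grad} then shows that $\A_0$ captures $\Phi$ with error $9\varepsilon/2$.

\emph{Step 5: computation.} Each entry $a_z(w)$ is the mean of a random variable in $[-m,m]$ that takes $2m$ evaluations of $h$ to sample. By McDiarmid's inequality, averaging $O(m^2\varepsilon^{-2}\ln(Mn\kappa))$ copies per entry determines all entries within $\varepsilon/4$, with probability at least $7/8$. Let $\A$ be the set of estimates. Each $\ip a{y-y'}$ changes by at most $\varepsilon/2$, and each norm by at most $\varepsilon\sqrt\kappa/4\le B_0$. So with probability at least $3/4$, the set $\A$ $5\varepsilon$-captures $\Phi$ and has norms at most $B=2B_0$. It does not depend on $\F$ or $g$.

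Prop.~\ref{prop:thin} now gives error $6\varepsilon$ and no loss in cost. Since $4/t^2=32\kappa Lm(d+1)^2/\varepsilon^3$, its first size bound is at most $W$. Its second bound is polynomial in $d$ when $m$, $L$, $\kappa$ and $\varepsilon$ are fixed.

There are $O((2|\F|)^d)$ subproblems and as many merge operations. Computing the norms and leaf statistics of a subproblem takes $O(n\kappa M)$ operations. A merge yields at most $W^2$ candidates, and each candidate is compared with at most $W$ subtrees in $O(M)$ operations each. Sorting adds a logarithmic factor. This gives the stated running time.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} about the Characterization}
\begin{proof}
\emph{Part 3:} Let $W=W_d(\eta)$. By Prop.~\ref{prop:fool} there is no fooling family of size $W+1$ and gap $\eta$. Prop.~\ref{prop:structure} then implies
\[
N(\varepsilon)\le W/\eta^2\qquad\text{or}\qquad n<\eta^{-2}\ln(4W).
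\]
In the second case, $\ln N(\varepsilon)\le n\ln\kappa\le\eta^{-2}\ln\kappa\,\ln(4W)$. Either case gives the first inequality. Statistics with entries in $[-L,L]$ have norm at most $L\sqrt\kappa$, so Prop.~\ref{prop:thin} gives the second:
\[
W_d(2\varepsilon)\le(2N(\varepsilon)+1)^{4\kappa L^2(d+1)^2/\varepsilon^2}.
\]

\emph{Part 1:} Let $\A$ attain $N(\varepsilon)$, and take $m=\lceil8L^2\varepsilon^{-2}\ln(2N(\varepsilon)/\varepsilon)\rceil$ samples of $y$. Let $\hat a$ be the sample mean of $a$. The estimator outputs $\Phi(y')$ for a $y'$ that minimizes $\max_{a\in\A}|\ip a{y'}-\hat a|$. By McDiarmid's inequality, with probability at least $1-\varepsilon$ every $\hat a$ is within $\varepsilon/2$ of $\ip ay$. In that case $\max_a|\ip a{y-y'}|\le\varepsilon$, and the output is within $2\varepsilon$ of $\Phi(y)$. The bias is therefore at most $3\varepsilon$, and part 3 bounds $m$ as claimed.

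\emph{Part 2:} Apply Theorem~\ref{th:alg} to an estimator with $m(\varepsilon)$ samples and fix a successful outcome of its random choices.

\emph{Optimality:} Fix $\kappa=L=2$, $d\ge2$ and $\varepsilon\le1/48$, and let $r\to\infty$. For the objective with $r=n/\Delta$ groups in Prop.~\ref{prop:fair}, we have $m(\varepsilon)=O(\sqrt r)$ and $\ln W_d(6\varepsilon)\ge r/8$. So the exponent in part 2 cannot be lowered. For the objective of Prop.~\ref{prop:subgroup}, we have $m(3\varepsilon)\ge r-2$, while $\ln W_d(\eta)=O(r)$ by part 3. So the exponent in part 1 cannot be raised.
\end{proof}

\subsection{Proofs for the Examples}
A Hamming ball of radius $r/4$ holds at most a fraction $e^{-r/8}$ of $\{0,1\}^r$, by the Chernoff bound. Greedy selection therefore gives a code $\mathcal C_r\subseteq\{0,1\}^r$ of size at least $e^{r/8}$ with pairwise distances greater than $r/4$.

\begin{proof}[Proof of Prop.~\ref{prop:fair}]
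A prediction occurs in one row and one column of $w$, so $\Phi$ is $2$-stable. Let $U$ be the average of $n\,w_{ij}\mathbf 1[y_i\ne y_j]$ over the $\binom m2$ pairs of samples. Then $\E U=\Phi(y)$. Each term lies in $[0,n/\Delta]$ and has mean at most one, so its variance is at most $n/\Delta$. Given one of its two samples, a term has mean in $[0,1]$. Two terms that share a sample thus have covariance at most $1/4$, and disjoint terms are independent. Hence
\[
\operatorname{Var}U\le\frac1m+\frac{2n}{\Delta\,m(m-1)}.
\]
The estimator $\min\{U,1\}$ has bias at most $\E|U-\Phi(y)|\le\sqrt{\operatorname{Var}U}$, which gives the bound on $m(\varepsilon)$.

For $r=n/\Delta$ groups, let $S$ contain half of each group. Let $u_j$ and $v_j$ both label the groups according to the $j$th word of $\mathcal C_r$. Then $\Phi(u_j,v_j)=0$. For $l\ne j$, more than a quarter of the groups are split evenly between two labels, so $\Phi(u_l,v_j)>1/8$.
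\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:subgroup}]
One prediction changes each correlation by $2/n$, and the statistics $a(i,k)=\chi(i)k$ capture $\Phi$ with error zero. The function $b(i)=(-1)^{i_1i_2+\dots+i_{r-1}i_r}$ has correlation $\pm2^{-r/2}$ with every parity function, because the correlation factors over the $r/2$ pairs of bits. Hence $\Phi(\chi)=1$ and $\Phi(b\chi)\le1/2$ for every $\chi$.

Let $\chi$ be uniformly random. If the $m$ sampled points are linearly independent over $\mathbb F_2$, their labels are uniform both for $y=\chi$ and for $y=b\chi$. Independence fails with probability at most $2^{m-r}$. An estimator with bias $1/8$ must have means at least $1/4$ apart in these two experiments, so $2^{m-r}\ge1/4$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:mdp}]
Run the policy, stop at each visited state with probability $1-\lambda$, and output the loss of the last state and action. The expected output is $\Phi(y)$. The run visits a given state with probability at most $\sum_{j\ge0}\lambda^j\Lambda/n=L/n$. Two policies that differ only at that state behave identically until it is visited, so $\Phi$ is $L$-stable.

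The estimator simulates this run by rejection sampling. If the next state should have law $\pi$, it accepts the next sample $(i,y_i)$ with probability $n\pi(i)/\Lambda$. An accepted state has law $\pi$ and comes with its action. Whatever the history, each sample ends the run with probability $(1-\lambda)/\Lambda=1/L$. If the run is unfinished after $m$ samples, the estimator outputs zero. Let $h$ be the mean output over the internal coin flips. Its bias is at most $(1-1/L)^m\le e^{-m/L}$. Step 5 of the algorithm only averages values of $h$, so it can use the random output directly.

For the lower bound, take $n=2r$ states in $r$ pairs and actions $\{0,1\}$. The run starts in the first state of a uniformly random pair. There the loss is zero, action $0$ stays, and action $1$ moves to the second state of the pair. That state is absorbing, with loss equal to its action. With $S$ the set of first states, $\Phi(u,v)=\frac\lambda r\sum_{i=1}^ru(i)v(i)$.

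Choose at least $e^{r/8}/(r+1)$ words $u_j\in\mathcal C_r$ of equal Hamming weight, and let $v_j$ be the complement of $u_j$. Then $\Phi(u_j,v_j)=0$. For $l\ne j$, more than $r/8$ positions have $u_l(i)=1$ and $u_j(i)=0$, so $\Phi(u_l,v_j)>\lambda/8$. Prop.~\ref{prop:fool} completes the proof.
\end{proof}

\end{document}
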